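# KERNEL ESTIMATION FOR STOCHASTIC CONVOLUTIONS DRIVEN BY A NOISE OF UNKNOWN SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(t)=\int_0^t a(t-s)dZ(s)$, where the kernel $a$ is unknown and $Z$ is a square integrable process with stationary increments and unknown spectrum. We prove that, if $0$ belongs to the support of $a$, the covariance of $X$ on $[0,1]$ determines on this interval both the kernel and the covariance of the noise, up to scale and to one explicit duality. The duality creates no ambiguity among noises with nonnegatively correlated increments. From $N$ *i.i.d.* paths, we build a pair of projection estimators and find the minimax rate at which such a pair can approach the kernel up to scale. For Sobolev smoothness $\beta\ge 3/2$, under a fourth moment condition and a separation from white noise, the rate of the squared $\mathbb L^2$-risk is $N^{-2\beta/(2\beta+1)}$, however rough the noise. It is $N^{-\beta/(\beta+1)}$ if a stationary error of unknown spectrum is added to the paths. A single estimator attains these rates when the increments are nonnegatively correlated. Without the separation, the minimax rates for pairs are $N^{-2\beta/(4\beta+1)}$ and $N^{-\beta/(2\beta+1)}$.

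**Mathematics Subject Classification:** 62G05, 62M09, 62C20, 60G22.

**Keywords and phrases:** Coloured noise. Continuous time moving average. Identifiability. Minimax rates. Projection estimators. Stochastic convolution.

## 1. Introduction

This paper is about the stochastic convolution

$$X(t)=\int_0^t a(t-s)\,dZ(s),\qquad t\in[0,1],\tag{1}$$

where $a$ is a deterministic kernel and $Z$ is a centered, square integrable process with stationary increments. The correlation of these increments is completely unknown. We want to recover $a$ from $N$ *i.i.d.* copies of $X$, or of $Y=X+\varepsilon$, where $\varepsilon$ is a stationary error whose correlation is unknown as well. Any fixed horizon reduces to $[0,1]$ by scaling.

Comte and Genon-Catalot (2021a, 2021b) studied this sampling scheme without error, for $Z$ a Brownian motion and then a Lévy martingale. On a fixed interval, their projection estimators of $a^2$ in dimension $m$ have variance bounds of order $m/N$ for a $C^1$ kernel and $m^2/N$ in general. Their construction rests on the identity $\mathbb EX^2(t)=\int_0^ta^2$, which requires uncorrelated increments. The noise is white also in the stationary setting of Brockwell *et al.* (2013).

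Whiteness amounts to attributing all the memory of $X$ to the kernel. Yet memory may just as well come from the noise, as in the fractional models of Comte and Renault (1996) and Marquardt (2006). Telling the two sources apart is an old difficulty in econometrics, see Griliches (1967). In the stationary regime it cannot be done from second moments, which only give the product of the squared transfer function and the noise spectrum. One therefore usually restricts the input. For instance, Bottegal *et al.* (2014) place it in a known subspace, and Itkin (2026) takes it either white or tied to the kernel by a fluctuation-dissipation relation.

We show that no model for the spectrum is needed when the process starts from rest. If $0$ is in the support of $a$, then, up to scale, at most two pairs made of a kernel and a noise covariance are compatible with the covariance of $X$. For Gaussian noises the two give the same law, so that a procedure must in general be allowed to return two candidates. For kernels of Sobolev smoothness $\beta\geq3/2$, and under a fourth moment condition, we obtain the following minimax rates for the squared $\mathbb L^2$-error, up to scale, of the better candidate.

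| | separated from white noise | no separation |
|---|---|---|
| $X$ observed | $N^{-2\beta/(2\beta+1)}$ | $N^{-2\beta/(4\beta+1)}$ |
| $X+\varepsilon$ observed | $N^{-2\beta/(2\beta+2)}$ | $N^{-2\beta/(4\beta+2)}$ |

The first column corresponds to the variances $m/N$ and $m^2/N$ quoted above, which are thus the exact orders in a much larger model. The order $m/N$ does not require $X$ to be a semimartingale. The second column reflects the fact that white noise is the singular point of the problem, where the two solutions merge.

Our algebraic starting point comes from the theory of displacement rank. The operator $\partial_s+\partial_t$ was used by Kailath *et al.* (1978) to compute resolvents. It is also known that matrices congruent to a Toeplitz matrix through a triangular Toeplitz filter have displacement rank at most two, see Lev-Ari and Kailath (1984) and Sayed *et al.* (1993). The duality that we meet is, in substance, the relation between velocity and random force of Mori (1965) and Kubo (1966). For fractional Brownian motion it is the correspondence between the indices $H$ and $1-H$ of Jost (2006). To our knowledge, the identification theorem for general kernels and noises, and the minimax results, are new.

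Section 2 gives the model and the identification theorem. Section 3 defines the estimators, bounds their risk, and shows how to choose between the two candidates when the increments are nonnegatively correlated. Section 4 contains the lower bounds and Section 5 some concluding remarks. Proofs are in Section 6, and the classical results that they use are stated in Section 7.

## 2. Moving averages with a noise of unknown spectrum

Functions of time are extended by $0$ on $(-\infty,0)$, and $*$ denotes convolution. We write $\partial$ for the derivative in the sense of distributions on $(-\infty,1)$, and a prime for the derivative on $(0,1)$. The norm and scalar product of $\mathbb L^2(0,1)$ are $\|.\|$ and $\langle.,.\rangle$. We set $\iota(t)=t$ and $x\odot y=(x\otimes y+y\otimes x)/2$. All processes are taken measurable. Our assumption on the noise is:

**[H1]** $Z$ is centered and $\mathbb EZ(s)Z(t)=\frac12\big(v(s)+v(t)-v(|t-s|)\big)$ on $[0,1]^2$, with

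$$v(t)=\zeta+\int_{\mathbb R}\frac{1-\cos\omega t}{\omega^2}\,\mu(d\omega),\qquad t\ge0,\tag{2}$$

where $\zeta\ge0$, $\mu$ is a symmetric positive measure integrating $(1+\omega^2)^{-1}$, and $(\zeta,\mu)\neq(0,0)$.

Every nonzero, centered, mean square continuous process on $\mathbb R^+$ starting at $0$ with weakly stationary increments satisfies [H1] with $\zeta=0$ (see Yaglom (1987)). A positive $\zeta$ allows for an initial impulse uncorrelated with the increments. We call $v$ the variogram, and note that it vanishes identically on no interval $[0,h]$.

The noise is *white* if $v$ is proportional to $\iota$ on $[0,1]$, as for a Lévy process. It is *persistent* if $v(0)=0$ and $v$ is convex on $[0,1]$. Convexity means that increments over disjoint intervals are nonnegatively correlated.

For $a\in\mathbb L^1(0,1)$, we define (1) by $X=\partial(a*Z)$. This is the usual stochastic integral when $Z$ is a Lévy martingale and $a\in\mathbb L^2$. For $a\in H^1(0,1)$, it reads $X=a(0)Z+a'*Z$. The error, which may be zero and may include an individual random effect, satisfies:

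**[H2]** $\varepsilon$ is centered, mean square continuous, weakly stationary and uncorrelated with $Z$.

We define the *dual kernel* as the distribution

$$b=\partial^2(a*v).$$

There is also a *dual variogram* $v^\sharp$, of the form (2), characterized by $v*v^\sharp=\iota*\iota$ (see Section 7.1).

**Lemma 1.** *Under* [H1], *for $a\in\mathbb L^1(0,1)$, the covariance $R$ of $X$ satisfies, on $(-\infty,1)^2$,*

$$(\partial_s+\partial_t)R=a\odot b.$$

**Theorem 1.** *Let $a,\tilde a\in\mathbb L^1(0,1)$, with $0$ in the support of $a$, and let $Z,\tilde Z$ satisfy* [H1]. *The corresponding processes $X$ and $\tilde X$ have the same covariance if and only if, for some $c\ne0$, one of the following holds on $(-\infty,1)$:*

$$\text{(i)}\quad(\tilde a,\tilde v)=(ca,\,c^{-2}v),\qquad\qquad\text{(ii)}\quad(\tilde a,\tilde v)=(cb,\,c^{-2}v^\sharp).$$

*The two families coincide if and only if $Z$ is white. If the covariances agree and both noises are persistent, then* (i) *holds.*

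*Assume moreover that $a,\tilde a$ are bounded and $v(0)=\tilde v(0)=0$. Then* (i) *or* (ii) *holds as soon as $X+\varepsilon$ and $\tilde X+\tilde\varepsilon$ have the same covariance on $(0,1)$, for some errors satisfying* [H2].

For example, if $a=1$ and $v(t)=t^{2H}$, then $b(t)=2Ht^{2H-1}$ and $v^\sharp$ is proportional to $t^{2-2H}$. We recover Jost's representation of a fractional Brownian motion of index $H$ as a convolution of one of index $1-H$. Theorem 1 shows that there is no third representation.

## 3. Projection estimators on a fixed space

### 3.1. Definition and a general risk bound

Let $\varphi$ be piecewise $C^1$ on $[0,1]$ and zero elsewhere, so that $d\varphi$ is a finite measure on $[0,1]$ with total mass zero. We set $\int\varphi\,dF=-\int_{[0,1]}F\,d\varphi$. No stochastic calculus is involved.

**Lemma 2.** *Assume* [H1], [H2], *that $a\ne0$ and that $X$ is mean square continuous on $[0,1]$. Then $b=B'$ on $(0,1)$ for some $B\in C([0,1])$ and, for piecewise $C^1$ functions $\varphi,\psi$,*

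$$\mathbb E\Big[\langle Y,\varphi\rangle\!\int\!\psi\,dY+\langle Y,\psi\rangle\!\int\!\varphi\,dY\Big]=\frac12\Big[\langle a,\varphi\rangle\!\int\!\psi\,dB+\langle a,\psi\rangle\!\int\!\varphi\,dB\Big].\tag{3}$$

Fix an integer $q\ge1$. Let $S_m$ be the space of piecewise polynomials of degree at most $q$ on the $m$ equal cells of $[0,1]$, and let $a_m$ be the orthogonal projection of $a$ on $S_m$. Let $\varphi_1,\dots,\varphi_n$, $n=(q+1)m$, be the orthonormal basis of rescaled Legendre polynomials. We add the function

$$\varphi_0(t)=m(1-mt)_+ .$$

It already belongs to $S_m$, and its role is to give extra weight to the first cell. From the observations $Y_1,\dots,Y_N$ we form

$$U_i=\big(\langle Y_i,\varphi_j\rangle\big)_{0\le j\le n},\qquad V_i=\Big(\int\varphi_j\,dY_i\Big)_{0\le j\le n},\qquad \widehat D=\frac2N\sum_{i=1}^NU_i\odot V_i .$$

By (3), $\mathbb E\widehat D=\mathbf a\odot\mathbf b$, where $\mathbf a_j=\langle a,\varphi_j\rangle$ and $\mathbf b_j=\int\varphi_j\,dB$.

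Let $\lambda_+\geq0$ be the positive part of the largest eigenvalue of $\widehat D$, and $\lambda_-\geq0$ the negative part of the smallest one. Let $u_+,u_-$ be associated orthonormal eigenvectors. The two estimators are

$$\widehat a_m^{\pm}=\sum_{j=1}^nx_j^\pm\varphi_j,\qquad\text{where}\quad x^\pm=\sqrt{\lambda_+}\,u_+\pm\sqrt{\lambda_-}\,u_- .\tag{4}$$

Since a constant factor can be moved between $a$ and $Z$, the loss is

$$d(a,f)=\inf_{c\in\mathbb R}\|a-cf\| .$$

**Proposition 1.** *Under the assumptions of Lemma 2, suppose that $a\in\mathbb L^2(0,1)$, that $\sup_t\mathbb EY^4(t)<\infty$, and that $b$ is not a multiple of $a$ on $(0,1)$. There are $C,m_0$, depending on the model and on $q$, such that, for $m\ge m_0$ and $N\ge1$,*

$$\mathbb E\min_\pm d^2(a,\widehat a_m^\pm)\le\|a-a_m\|^2+C\frac{m^2}N .$$

This result needs no smoothness and allows unbounded kernels.

### 3.2. Uniform bounds

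Fix $\beta\ge3/2$ and $L,K\geq1$. We introduce the assumptions:

**[H3]** $\|a\|=1$ and $\|a\|_{H^\beta(0,1)}\le L$.

**[H4]** $v(0)=0$, $K^{-1}\le\max_{[0,1]}v\le K$ and, for all $s,t,u\in[0,1]$,

$$\mathbb E\big[(Z(t)-Z(s))^2Z^2(u)\big]\le Kv(|t-s|),\qquad\mathbb E\varepsilon^4(t)\le K .$$

**[H5]($\kappa$)** $\ \inf_{\lambda\in\mathbb R}\|a*(v-\lambda\iota)\|_\infty\ge\kappa$.

Assumption [H4] puts no condition on the regularity of the noise. For a suitable $K$, the requirements on $Z$ hold for every Gaussian noise with $v(0)=0$. By the fourth cumulant formula, they also hold for Lévy processes and for fractional Lévy processes of memory parameter in $(0,1/2)$, provided that fourth moments are finite.

Assumption [H5] is the separation from white noise, and it is void for $\kappa=0$. If $0$ is in the support of $a$, the infimum vanishes exactly when $Z$ is white.

Let $\mathcal P_2(\kappa)$ be the class of models satisfying [H1]–[H4] and [H5]($\kappa$), and let $\mathcal P_1(\kappa)$ be the subclass where $\varepsilon=0$.

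**Theorem 2.** *Let $\beta\ge3/2$, $q\ge\beta$ and $\gamma\in\{1,2\}$. There are $C,m_0$, depending only on $\beta,q,L,K,\kappa$, such that, for $m\ge m_0$ and $N\ge1$,*

$$\sup_{\mathcal P_\gamma(\kappa)}\mathbb E\min_\pm d^2(a,\widehat a_m^\pm)\le Cm^{-2\beta}+C\begin{cases}m^\gamma/N&\text{if }\kappa>0,\\ (m^\gamma/N)^{1/2}&\text{if }\kappa=0.\end{cases}$$

Balancing the two terms gives a risk of order $m_N^{-2\beta}$, where

$$m_N=\lceil N^{1/(2\beta+\gamma)}\rceil\ \text{ if }\kappa>0,\qquad m_N=\lceil N^{1/(4\beta+\gamma)}\rceil\ \text{ if }\kappa=0 .\tag{5}$$

The case $\gamma=1$ deserves a comment, since a rough noise inflates the variance of $\widehat D$, possibly up to the order $m^2/N$. Such a noise also makes $b$ large near $0$. The coordinate $\varphi_0$ captures this additional signal, which compensates for the additional variance.

### 3.3. Choosing between the two estimators

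Let $\mathcal P^+_\gamma(\kappa)$ be the subclass of $\mathcal P_\gamma(\kappa)$ where the noise is persistent.

**Theorem 3.** *In the setting of Theorem 2, let $\kappa>0$. There is a data-driven choice $\widehat a_m\in\{\widehat a_m^+,\widehat a_m^-\}$, using the constants of the class, such that, for $m\ge m_0$,*

$$\sup_{\mathcal P^+_\gamma(\kappa)}\mathbb E\,d^2(a,\widehat a_m)\le C\Big(m^{-2\beta}+\frac{m^\gamma}N\Big).$$

The rule is described in Section 6.6. Kernels satisfying [H3] are uniformly bounded. Hence normalizing, truncating and squaring $\widehat a_m$ gives an estimator of $a^2$ with the same $\mathbb L^2$-risk bound.

## 4. Optimality

The four rates cannot be improved.

**Theorem 4.** *Let $\beta\ge3/2$ and $\gamma\in\{1,2\}$. There are positive $L_0,K_0,\kappa_0,c$, depending only on $\beta$, such that, for $L\ge L_0$, $K\ge K_0$, $0\le\kappa\le\kappa_0$ and $N$ large enough,*

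$$\inf_{\widehat f_1,\widehat f_2}\ \sup_{\mathcal P_\gamma(\kappa)}\mathbb E\min_{l=1,2}d^2(a,\widehat f_l)\ge c\,m_N^{-2\beta},$$

*where $m_N$ is given by (5) and the infimum is over all pairs of estimators. For $\kappa>0$, the same bound holds for single estimators on $\mathcal P^+_\gamma(\kappa)$. In all cases other than $(\gamma,\kappa)=(1,0)$, the bounds hold with the supremum restricted to Gaussian models.*

For $\kappa=0$, the variograms used in the proof converge to that of Brownian motion. The slower rates are therefore due to noises that are almost white.

## 5. Concluding remarks

The transient regime of a stochastic convolution separates the response of the system from the correlation of its input, which the stationary covariance cannot do. The one remaining ambiguity is removed by persistence. It is not removed by non-Gaussianity alone, see Remark 1 in Section 6.7.

Our lower bounds use the freedom of the noise spectrum, so they do not apply to the smaller model where $Z$ is known to be a Lévy process. For $(\gamma,\kappa)=(1,0)$, the least favourable noises are Gaussian mixtures with weakly stationary increments, and the rate might be faster among Gaussian models. We have not treated the data-driven choice of $m$, sharp rates for $\beta<3/2$, or rates for the estimation of $v$.

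## 6. Proofs

Constants $c,C$ may change from line to line. We write $|.|$ for the Euclidean norm of vectors and the Frobenius norm of matrices.

### 6.1. Proof of Lemma 1

Set $\nabla=\partial_s+\partial_t$, and let $\mathbf 1$ be the indicator of $\mathbb R^+$. The covariance of $Z$ is $v\odot\mathbf 1-W/2$, where $W(s,t)=v(|s-t|)\mathbf 1(s)\mathbf 1(t)$. For a test function $\Phi$, integration along the half-lines parallel to the diagonal gives

$$-\iint W\,\nabla\Phi=\int_0^1v(u)\big[\Phi(u,0)+\Phi(0,u)\big]du .$$

Thus $\nabla W=2\,v\odot\delta_0$. On the other hand, $\nabla(v\odot\mathbf 1)=\partial v\odot\mathbf 1+v\odot\delta_0$. So $\nabla$ maps the covariance of $Z$ to $\mathbf 1\odot\partial v$.

We now apply $f\mapsto\partial(a*f)$ in each variable. This operation commutes with $\nabla$, and sends $\mathbf 1$ to $a$ and $\partial v$ to $b$. □

### 6.2. Proof of Theorem 1

A distribution on $(-\infty,1)^2$ which is supported in the positive quadrant and annihilated by $\nabla$ is zero. By Lemma 1, the covariances therefore agree if and only if $a\odot b=\tilde a\odot\tilde b$.

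Titchmarsh's theorem gives $b\ne0$. A product of two nonzero linear forms determines its factors up to order and scale. So the condition is that $(\tilde a,\tilde b)$ equals $(ca,b/c)$ or $(cb,a/c)$ for some $c\neq0$.

If $\tilde a=ca$, the equality $\tilde b=b/c$ reads $a*(c^2\tilde v-v)=0$. By Titchmarsh's theorem, this is (i).

If $\tilde a=cb$, that is $\tilde a*\iota=c\,a*v$, the equality $\tilde b=a/c$ reads $c\,\tilde a*\tilde v=a*\iota$. After convolution with $\iota$, which is injective, it becomes

$$a*\big(c^2\,v*\tilde v-\iota*\iota\big)=0\quad\text{on }[0,1].\tag{6}$$

As $\iota*\iota=v*v^\sharp$, two applications of Titchmarsh's theorem show that (6) is equivalent to $c^2\tilde v=v^\sharp$. This is (ii).

Next, $b=\lambda a$ means $a*(v-\lambda\iota)=0$, that is $v=\lambda\iota$ on $[0,1]$. In that case $v^\sharp=\iota/\lambda$ on $[0,1]$. Hence the two families coincide exactly for white noise.

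Suppose that both noises are persistent and that (ii) holds. Then $\partial^2v$ and $\partial^2\tilde v$ are positive measures on $[0,1)$, whose convolution equals $c^{-2}\delta_0$ there. Both must have an atom at $0$, and then neither can charge $(0,1)$. So $Z$ is white and (i) holds.

Finally, $\nabla$ annihilates a stationary covariance on $(0,1)^2$. In the presence of errors, we thus get $a\odot b=\tilde a\odot\tilde b$ on $(0,1)^2$. Under the additional assumptions, each of $a,b,\tilde a,\tilde b$ is the second derivative of a continuous function which is $o(t)$ at $0$. An affine function which is $o(t)$ vanishes. Hence $b\ne0$ on $(0,1)$, and linear relations among these four distributions extend from $(0,1)$ to $(-\infty,1)$. The preceding argument applies. □

### 6.3. Proof of Lemma 2

For $\varphi,\psi\in C_c^\infty(0,1)$, Lemma 1 and [H2] give (3), with $b$ in place of $dB$. Fix such a $\psi$ with $\langle a,\psi\rangle=1$. The left-hand side of (3) has the form $\langle f_1,\varphi\rangle-\langle f_2,\varphi'\rangle$ with $f_1,f_2\in C([0,1])$. Hence $b=2f_1+2f_2'-\langle b,\psi\rangle a$ on $(0,1)$, which is the derivative of some $B\in C([0,1])$.

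Now let $\varphi$ be piecewise $C^1$. By shrinking its support and mollifying, we obtain functions of $C_c^\infty(0,1)$ which converge to $\varphi$ boundedly almost everywhere, and whose derivatives converge weakly to $d\varphi$ as measures on $[0,1]$. The covariance of $Y$ and the function $B$ are continuous. So (3) passes to the limit, first in $\varphi$ and then in $\psi$. □

### 6.4. Proof of Proposition 1

We first study the stability of the factorization.

**Lemma 3.** *Let $\mathbf a,\mathbf b,x,y$ be vectors with $\mathbf a,\mathbf b\ne0$. Set $e=|x\odot y-\mathbf a\odot\mathbf b|$ and $k=\operatorname{dist}(\mathbf b,\mathbb R\mathbf a)$. Let $\delta_1\le\delta_2$ be the distances from $\mathbf a$ to $\mathbb Rx$ and $\mathbb Ry$, in increasing order. Then*

$$\delta_1^2\le4e\,\frac{|\mathbf a|}{|\mathbf b|}\qquad\text{and, if }k>0,\qquad\delta_1^2\le\frac{32e^2}{k^2}.$$

*If $e\le k|\mathbf a|/4$, then also $\delta_2\ge k|\mathbf a|/(8|\mathbf b|)$.*

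*Proof of Lemma 3.* We use repeatedly $|x||y|/\sqrt2\le|x\odot y|\le|x||y|$. Since $\delta_1\le|\mathbf a|$, the first bound is trivial if $e>|\mathbf a||\mathbf b|/4$, and the second one if $e>k|\mathbf a|/4$.

Assume that $e\le|\mathbf a||\mathbf b|/4$. Then $0.45|\mathbf a||\mathbf b|\le|x||y|\le2|\mathbf a||\mathbf b|$. Let $Q$ be the orthogonal projection on $\mathbf a^\perp$. The numbers $s_l=\delta_l/|\mathbf a|$ are, up to order, $|Qx|/|x|$ and $|Qy|/|y|$. As $Q(\mathbf a\odot\mathbf b)Q=0$, we have $|Qx\odot Qy|\le e$, so that

$$s_1s_2|x||y|\le\sqrt2\,e.\tag{7}$$

Since $s_1\le s_2$, the first bound follows.

Now let $e\le k|\mathbf a|/4$. As $|Q(\mathbf a\odot\mathbf b)|=k|\mathbf a|/2$, we get

$$k|\mathbf a|/4\le|Q(x\odot y)|\le s_2|x||y| .$$

With (7), this gives the second bound. With $|x||y|\le2|\mathbf a||\mathbf b|$, it gives the last one. □

Any matrix $x\odot y$ has at most one positive and one negative eigenvalue. By the Hoffman–Wielandt inequality,

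$$x^+\odot x^-=\lambda_+\,u_+\otimes u_+-\lambda_-\,u_-\otimes u_-$$

is closest to $\widehat D$ among these matrices. From now on, $e,k,\delta_1,\delta_2$ refer to $(x,y)=(x^+,x^-)$. We have $e\le2|\widehat D-\mathbf a\odot\mathbf b|$ and, after dropping the coordinate $0$,

$$\min_\pm d^2(a,\widehat a_m^\pm)\le\|a-a_m\|^2+\delta_1^2 .\tag{8}$$

To bound the variance, set

$$\Omega(h)=\sup_{|t-s|\le h,\ u}\mathbb E\big[(Y(t)-Y(s))^2Y^2(u)\big].$$

We have $|U_1|^2\le\int_0^1(1+\varphi_0)Y_1^2$, and $\int\varphi_0=1/2$. Each $d\varphi_j$ has mass zero and is carried by a closed cell, with left endpoint $t_j$ say. Its total variation $\tau_j$ is at most $C\sqrt m$ for $j\ge1$, and $\tau_0=2m$. Hence

$$V_{1,j}^2\le\tau_j\int(Y_1(t)-Y_1(t_j))^2\,|d\varphi_j|(t),\qquad\sum_{j=0}^n\tau_j^2\le Cm^2 .$$

It follows that

$$\mathbb Ee^2\le\frac{16}N\,\mathbb E\big[|U_1|^2|V_1|^2\big]\le C\,\frac{m^2}N\,\Omega(1/m).\tag{9}$$

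As $\Omega\le4\sup_t\mathbb EY^4(t)$, it remains to bound $k$ from below. The distributions $a$ and $b$ are linearly independent on $(0,1)$, so they admit a biorthogonal pair in $C_c^\infty(0,1)$. The piecewise linear interpolants of these two functions lie in $S_m$ and converge uniformly, together with their derivatives. For large $m$, a linear combination of them gives $\psi\in S_m$ with $\langle a,\psi\rangle=0$, $\int\psi\,dB=1$ and $\|\psi\|\le C$. Therefore $k\ge1/C$. We conclude by Lemma 3, (8) and (9). □

### 6.5. Proof of Theorem 2

On the class, $\|a\|_\infty$, $\|a'\|$ and $|\mathbf a|$ are bounded, and we may take $B=a(0)v+a'*v$, so that $B(0)=0$. Set $\bar v(h)=\max_{[0,h]}v$.

The triangle inequality in $\mathbb L^2(\mathbb P)$ gives $v(u)\le2v(x)+2v(|u-x|)$. We integrate over $x\in[0,h]$ and maximize over $u\in[0,h]$. The triangle inequality also gives $\bar v(1)\le\lceil1/h\rceil^2\bar v(h)$. Thus, for $0<h\le1$,

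$$\int_0^hv\ \ge\ \frac{h\,\bar v(h)}6\ \ge\ \frac{h^3}{24K}.\tag{10}$$

**Step 1: the variance.** We claim that

$$\mathbb Ee^2\le C(1+|\mathbf b|)\frac{m^\gamma}N .\tag{11}$$

By [H4] with $s=0$ and Minkowski's inequality, $\sup_t\mathbb EY^4(t)\le C$. So (9) proves the claim for $\gamma=2$.

Let $\gamma=1$ and $h=1/m$. The variable $X(u)$ is the integral of $Z$ against a measure of total variation at most $C$. Hence [H4] and Minkowski's inequality give

$$\mathbb E[(Z(t)-Z(s))^2X^2(u)]\le Cv(|t-s|),\qquad\mathbb E[Z^2(t)X^2(u)]\le C .$$

For $0\le t-s\le h$, we write

$$X(t)-X(s)=a(0)\big(Z(t)-Z(s)\big)+\int_0^t\big[a'(t-x)-a'(s-x)\big]Z(x)\,dx .$$

The bracket has $\mathbb L^1$-norm at most $C\sqrt h$. On $[s,t]$ this follows from the Cauchy–Schwarz inequality, and on $[0,s]$ from $\|a'\|_{H^{1/2}}\le C$ (Section 7.2). Therefore

$$m\,\Omega(h)\le C\big(1+m\,a^2(0)\,\bar v(h)\big).\tag{12}$$

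On the other hand, $\mathbf b_0=m^2\int_0^hB$, and $|a'*v|\le\|a'\|\sqrt h\,\bar v(h)$ on $[0,h]$. By (10),

$$|\mathbf b_0|\ge m\,\bar v(h)\Big(\frac{|a(0)|}6-\|a'\|\sqrt h\Big).$$

If $|a(0)|\ge12\|a'\|\sqrt h$, we get $m\,a^2(0)\bar v(h)\le12|a(0)||\mathbf b_0|$. Otherwise, $m\,a^2(0)\bar v(h)\le144K\|a'\|^2$. In both cases, (9) and (12) yield (11).

**Step 2: the signal.** There is $c_0>0$ such that, on the class,

$$\|a*v\|_\infty\ge c_0,\qquad\|a*\iota\|_\infty\ge c_0 .\tag{13}$$

Indeed, suppose that $\|a^{(l)}*v^{(l)}\|_\infty\to0$ along a sequence of models. Along a subsequence, $a^{(l)}\to a$ uniformly, with $\|a\|=1$, and $v^{(l)}\to v$ weakly in $\mathbb L^2$. Then $a*v=0$ on $[0,1]$, while (10) shows that $0$ is in the support of $v$. This contradicts Titchmarsh's theorem. The same argument applies with $\iota$ in place of $v^{(l)}$.

For $t$ a multiple of $1/m$, the function $\psi_t=(t-.)_+$ lies in $S_m$ and has norm at most $1$. Moreover,

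$$\langle a,\psi_t\rangle=(a*\iota)(t),\qquad\int\psi_t\,dB=(a*v)(t).\tag{14}$$

These two functions of $t$ are $C$-Lipschitz. Hence, for every real $\lambda$,

$$\|a*v-\lambda\,a*\iota\|_\infty\le|\mathbf b-\lambda\mathbf a|+C\,\frac{1+|\lambda|}m .\tag{15}$$

Let $m\ge m_0$, with $m_0$ large. Taking $\lambda=0$ in (15) gives $|\mathbf b|\ge c_0/2$.

Now choose $\lambda$ such that $|\mathbf b-\lambda\mathbf a|=k$. The left-hand side of (15) is at least $c_0|\lambda|-C$, so that $|\lambda|\le C(1+k)$. It is also at least $\kappa$, so that $\kappa\le k+C(1+k)/m$. Altogether,

$$c_0/2\le|\mathbf b|\le C(1+k),\qquad k\ge\kappa/4 .\tag{16}$$

**Step 3: conclusion.** If $\kappa>0$, then (11) and (16) give

$$\frac{\mathbb Ee^2}{k^2}\le C\,\frac{1+k}{k^2}\,\frac{m^\gamma}N\le C\,\frac{m^\gamma}N .\tag{17}$$

For any $\kappa\geq 0$, they give $\mathbb Ee/|\mathbf b|\le C(m^\gamma/N)^{1/2}$. We conclude by Lemma 3, (8) and the bound $\|a-a_m\|\le Cm^{-\beta}$. □

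### 6.6. Proof of Theorem 3

Let $\mathcal C$ be the uniform closure of the set of pairs $(a,v)$ occurring in $\mathcal P^+_\gamma(\kappa)$. By convexity,

$$\big|\sqrt{v(t)}-\sqrt{v(s)}\big|^2\le v(|t-s|)\le K|t-s| .$$

So $\mathcal C$ is compact. Its elements satisfy $\|a\|=1$ and [H5]($\kappa$), and $v$ is convex and nonnegative with $v(0)=0$.

The map $(a,v)\mapsto F_{a,v}=(a*\iota)\odot(a*v)$ is continuous from $\mathcal C$ to $\mathbb L^2([0,1]^2)$. We claim that $F_{a,v}=F_{\tilde a,\tilde v}$ implies $\tilde a=\pm a$. If not, uniqueness of the factorization leads to (6). With $\tau=\min\operatorname{supp}a$, Titchmarsh's theorem then gives $c^2v*\tilde v=\iota*\iota$ on $[0,1-\tau]$. The positivity argument of Section 6.2 shows that $v=\lambda\iota$ on this interval. Thus $a*(v-\lambda\iota)=0$ on $[0,1]$, contradicting [H5]($\kappa$).

Let $\widehat F(s,t)$ be the empirical version of the left-hand side of (3) for the functions $\psi_s,\psi_t$. The identities (14) hold for every $t$, so that $\mathbb E\|\widehat F-F_{a,v}\|^2\le C/N$. Let $(\check a,\check v)$ be a measurable minimizer over $\mathcal C$ of the distance from $F_{\check a,\check v}$ to $\widehat F$. By the claim, compactness and Markov's inequality, we have for each $r>0$, uniformly on the class,

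$$\mathbb P\big(\min_\pm\|\check a\mp a\|_\infty>r\big)\le C_r/N .$$

We choose for $\widehat a_m$ the candidate whose line $\mathbb Rx^\pm$ is closer to $\check{\mathbf a}=(\langle\check a,\varphi_j\rangle)_{0\le j\le n}$.

Consider the event where $\min_\pm\|\check a\mp a\|_\infty\le r$ and $e\le rk$. On this event, $\min_\pm|\check{\mathbf a}\mp\mathbf a|\le2r$. Also, $|\mathbf a|\ge1/2$ for $m\ge m_0$. If $r\le1/8$, Lemma 3 and (16) give $\delta_1\le6r$ and $\delta_2\ge c$, where $c$ does not depend on $r$. For a small fixed $r$, the rule therefore selects the line at distance $\delta_1$ from $\mathbf a$, and then $d^2(a,\widehat a_m)\le\|a-a_m\|^2+\delta_1^2$.

By (17), the complementary event has probability at most $Cm^\gamma/N$, and $\mathbb E\delta_1^2\le Cm^\gamma/N$. Since $d\le1$, the theorem follows. □

### 6.7. Proof of Theorem 4

Let $\Sigma$ be a bounded nonnegative operator on $\mathbb L^2(0,1)$. We say that a centered process has *type* $\Sigma$ if its covariance is $\langle\Sigma\mathbf 1_{[0,s]},\mathbf 1_{[0,t]}\rangle$.

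For a smooth $w$ with $w(0)=0$ and $\|w'\|_\infty\le1/2$, let $A_w$ be the operator $f\mapsto w'*f$. Set $\Sigma_w=I-A_wA_w^*$, so that $\frac34I\le\Sigma_w\le I$. Let $J$ be the operator $f\mapsto\mathbf 1*f$.

**Lemma 4.** *A process $X$ of type $\Sigma_w$ has the form (1), with $a=1-w$, $b=1+w$, and a noise satisfying* [H1] *with $t/3\le v(t)\le3t$. This noise is persistent if $w'\ge0$. If*

$$\mathbb E[(X(t)-X(s))^2X^2(u)]\le K'|t-s|\quad\text{for all }s,t,u,\tag{18}$$

*then $Z$ satisfies (18) with the constant $16K'$.*

*Proof of Lemma 4.* Write $A=A_w$ and $Z=(I-A)^{-1}X$, so that $X=a(0)Z+a'*Z$. Since $A$ commutes with $J$, the process $Z$ has type

$$(I-A)^{-1}\Sigma_w(I-A^*)^{-1}=\tfrac12(\Theta+\Theta^*),\qquad\Theta=(I+A)(I-A)^{-1}.$$

Let $z$ be the Fourier transform of $w'\mathbf 1_{[0,1]}$, so that $|z|\le1/2$. The operator above is the compression to $\mathbb L^2(0,1)$ of the Fourier multiplier $f=\operatorname{Re}\frac{1+z}{1-z}$, which takes values in $[1/3,3]$. This gives [H1] with $\mu=f\,d\omega/\pi$, and the bounds on $v$.

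On $[0,1]$, we have $v=\Theta\iota=\iota+2\sum_{l\ge1}A^l\iota$, which is convex if $w'\ge0$. Also $a*v=J(I-A)\Theta\iota=(1+w)*\iota$, so $b=1+w$.

Finally, $Z$ is the convolution of $X$ with a measure of total variation at most $2$. Minkowski's inequality gives the last claim. □

As $\Sigma_w=\Sigma_{-w}$, the same process is also a stochastic convolution with kernel $1+w$.

**Remark 1.** *Let $M$ be multiplication by a strictly stationary process with values in $[1,2]$. Given $M$, let $X$ be Gaussian of type $M-AMA^*$. Then $(I-A)^{-1}X$ has conditional type $(\Theta M+M\Theta^*)/2$, so its increments are strictly stationary on $[0,1]$. The same holds for $(I+A)^{-1}X$. Thus a non-Gaussian process may admit both representations with strictly stationary increments.*

**The hypotheses.** Take $m=m_N$ and $\rho=c_1m^{-\beta}$, where $c_1$ is a small constant. Set $\alpha=1/4$ if $\kappa>0$, and $\alpha=\rho$ if $\kappa=0$. By (5),

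$$N\alpha^2\rho^2\le c_1^2\,m^\gamma .\tag{19}$$

We use functions $w=\alpha\iota+\eta$, where $\eta$ is a combination of the functions $\cos(2\pi jt)$, $1\le j\le5m$, with $\eta(0)=0$ and $\|\eta\|=\rho$. Then $\|\eta\|_{H^\beta}\le Cc_1$ and $\|\eta'\|_\infty\le C\rho m^{3/2}\le1/4$.

We divide each kernel $1\pm w$ by its norm, which lies in $[1/2,3/2]$, and multiply the noise by this norm. By Lemma 4, [H3] and the conditions on $Z$ in [H4] hold for large $L_0,K_0$, as soon as (18) holds with a fixed $K'$. For Gaussian processes of type $\Sigma_w$, we may take $K'=3$.

If $\alpha=1/4$, the functions $(1\pm\alpha\iota)*\iota$ are linearly independent. Since $\rho\to0$, [H5]($\kappa_0$) holds for some $\kappa_0>0$ and all large $N$. In that case $w'\ge0$, so the kernel $1-w$ comes with a persistent noise.

The functions $\eta$ are orthogonal to $1$ and $\iota$. Hence, if $f=1+\alpha_1\iota+\eta_1$ and $g=1+\alpha_2\iota+\eta_2$ are two of our kernels, we have for all $\lambda$

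$$\|f-\lambda g\|\ge c\big(|1-\lambda|+|\alpha_1-\lambda\alpha_2|+\|\eta_1-\lambda\eta_2\|\big)\ge c'\big(|\alpha_1-\alpha_2|+\|\eta_1-\eta_2\|\big).\tag{20}$$

For unit vectors, $d$ is the sine of the angle between two lines, so it satisfies the triangle inequality.

Finally, a direct computation shows that $\Delta_\eta=\alpha(A_\eta J^*+JA_\eta^*)$ has the integral kernel $\alpha[\eta(s)+\eta(t)-\eta(|s-t|)]$, and that

$$\Sigma_{\alpha\iota+\eta}=\Sigma_{\alpha\iota}-A_\eta A_\eta^*-\Delta_\eta .\tag{21}$$

**Reduction to two laws.** In Cases 1 and 2, we take $\eta(t)=\rho(\cos\omega t-\cos2\omega t)$ with $\omega=2\pi m$, and $w_\theta=\alpha\iota+\theta\eta$ for $\theta=\pm1$. By (21), $\Sigma_{w_\theta}=\bar\Sigma-\theta\Delta_\eta$, where $\bar\Sigma$ does not depend on $\theta$ and $\frac34I\le\bar\Sigma\le I$.

It suffices to construct processes of these two types, satisfying (18), such that the laws of the two $N$-samples are within $1/2$ in total variation. Indeed, each law is attached to two of the four kernels $1\pm\alpha\iota\pm\eta$. By (20), these kernels are at mutual distance at least $2c\rho$. So any pair of functions misses at least two of them by $c\rho$ or more. The four probabilities of missing therefore sum to at least $2\times\frac12$, and the maximal risk is at least $c^2\rho^2/4$. For a single estimator, the same argument applies to the two kernels $1-w_\theta$.

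Let $\Pi_0$ be the orthogonal projection on the constants, and $\Pi$ the orthogonal projection on the span of $\cos j\omega t$ and $\sin j\omega t$, $j=1,2$.

**Case 1: $\gamma=2$.** Take $X$ Gaussian, and

$$\varepsilon(t)=\xi_0+\sum_{j=1}^2\big(\xi_j\cos j\omega t+\xi_j'\sin j\omega t\big)$$

with independent standard normal coefficients, independent of $X$. In law, $Y$ is the sum of two independent Gaussian processes. The first has type $\bar\Sigma-\Pi_0/2$, which does not depend on $\theta$. The second has covariance

$$\frac{st}2+\mathbb E\varepsilon(s)\varepsilon(t)-\theta\alpha\int_0^s\!\!\int_0^t\big[\eta(x)+\eta(y)-\eta(|x-y|)\big]dy\,dx .$$

It is thus a combination of $t$, $1$ and the four trigonometric functions, whose coefficients have covariance matrix $\operatorname{diag}(1/2,1,\dots,1)+O(\alpha\rho/m)$. By (19), the Kullback divergence between the two $N$-samples is at most $CN\alpha^2\rho^2/m^2\le Cc_1^2$. We conclude by Pinsker's inequality.

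**Case 2: $\gamma=1$, $\kappa=0$.** Set $\Lambda=\Pi_0+m\Pi$. The kernel of $\Delta_\eta$ and (19) give

$$|\langle\Delta_\eta f,f\rangle|\le\alpha\rho\big(2\|\Pi_0f\|\|\Pi f\|+\|\Pi f\|^2\big)\le\frac{2\alpha\rho}{\sqrt m}\langle\Lambda f,f\rangle\le\frac{\langle\Lambda f,f\rangle}{\sqrt N}.$$

Let $p=1/(2N)$. We take for the law of $X$ the mixture, with weights $1-p$ and $p$, of the Gaussian laws of types

$$\frac{\bar\Sigma-N^{-1/2}\Lambda}{1-p}\qquad\text{and}\qquad\frac{N^{-1/2}\Lambda-\theta\Delta_\eta}p .$$

Since $m/\sqrt N\to0$, the first operator lies between $0$ and $2I$ for large $N$. The second lies between $0$ and $4\sqrt N\Lambda$. The mixture has type $\Sigma_{w_\theta}$.

For an interval $E$ of length $h$,

$$\langle\Lambda\mathbf 1_E,\mathbf 1_E\rangle\le h^2+Cm\min(h,1/m)^2\le Ch .$$

Centered Gaussian pairs satisfy $\mathbb E\xi^2\xi'^2\le3\,\mathbb E\xi^2\,\mathbb E\xi'^2$. The left-hand side of (18) is therefore at most $C(1+pN)|t-s|\le C|t-s|$.

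Only the second component of the mixture depends on $\theta$. So the two $N$-samples are within $Np=1/2$ in total variation.

**Case 3: $\gamma=1$, $\kappa>0$.** For $\sigma\in\{-1,1\}^m$, let $\eta_\sigma=\rho m^{-1/2}\sum_{j=1}^m\sigma_j\chi_{m+j}$, where

$$\chi_j(t)=\cos(4j\pi t)-\cos((4j+2)\pi t)=2\sin(\pi t)\sin((4j+1)\pi t).$$

The functions $\chi_j$ are orthonormal. We take $X$ Gaussian of type $\Sigma_{\alpha\iota+\eta_\sigma}$, with the kernel $1-\alpha\iota-\eta_\sigma$.

In $\sum_j\sigma_j\chi_{m+j}'$, the terms obtained by differentiating $\sin(\pi t)$ have a sum bounded by $2\pi m$. The other terms are modulations of $\sin(\pi t)\mathbf 1_{[0,1]}$ at equally spaced frequencies, with coefficients $O(m)$. The Fourier transform of $\sin(\pi t)\mathbf 1_{[0,1]}$ is $O((1+|\omega|)^{-2})$. Hence the Fourier transform of $\eta_\sigma'\mathbf 1_{[0,1]}$, and with it the operator norm of $A_{\eta_\sigma}$, is bounded by $C\rho\sqrt m$.

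Moreover, $\|A_{\eta_\sigma}\|_{HS}\le\|\eta_\sigma'\|\le C\rho m$. By (21), and since $\beta\ge3/2$,

$$\|\Sigma_{\alpha\iota+\eta_\sigma}-\Sigma_{\alpha\iota}\|_{HS}\le C\rho+C\rho^2m^{3/2}\le C\rho .$$

The Kullback divergence of each $N$-sample from the Gaussian $N$-sample of type $\Sigma_{\alpha\iota}$ is thus at most $CN\rho^2\le Cc_1^2m$.

We keep at least $2^{m/8}$ sign vectors with mutual Hamming distances at least $m/8$. By (20), the corresponding kernels are at mutual distance at least $2c\rho$. For $c_1$ small and $N$ large, Fano's inequality shows that an estimator is at distance less than $c\rho$ from the true kernel with average probability at most $1/4$. For a pair of estimators, this probability is at most $1/2$. This completes the proof. □

## 7. Appendix

### 7.1. Convolution and positive real functions

*Titchmarsh's theorem (1926).* Let $f,g\in\mathbb L^1(0,1)$ be such that $f*g=0$ a.e. on $[0,1]$. Then, for some $\tau\in[0,1]$, $f=0$ a.e. on $[0,\tau]$ and $g=0$ a.e. on $[0,1-\tau]$.

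*The dual variogram.* For $v$ given by (2) and $\operatorname{Re}z>0$,

$$r(z):=z^2\int_0^\infty e^{-zt}v(t)\,dt=\zeta z+\int_{\mathbb R}\frac z{z^2+\omega^2}\,\mu(d\omega).$$

By the Herglotz–Nevanlinna theorem (see Donoghue (1974)), the functions of this form are exactly the analytic maps of the open right half-plane into itself which are real on $(0,\infty)$. This class is stable under $r\mapsto1/r$. The variogram $v^\sharp$ associated with $1/r$ is such that $v*v^\sharp$ has Laplace transform $z^{-4}$, that is, $v*v^\sharp=\iota*\iota$.

### 7.2. Approximation

For $\beta\le q+1$, we have $\|a-a_m\|\le Cm^{-\beta}\|a\|_{H^\beta}$. For $f\in H^{1/2}(0,1)$, we have $\|f(.+h)-f\|_{\mathbb L^2(0,1-h)}\le C\sqrt h\,\|f\|_{H^{1/2}}$. See DeVore and Lorentz (1993).

The inequality of Hoffman and Wielandt (1953) states that the Frobenius distance between two symmetric matrices is at least the Euclidean distance between their ordered spectra.

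### 7.3. Information inequalities

Consider Gaussian laws of types $\Sigma$ and $\Sigma_0$, both between $\frac34I$ and $I$, with $\Sigma-\Sigma_0$ Hilbert–Schmidt. Their Kullback divergence is $\frac12\sum_j(\lambda_j-\log(1+\lambda_j))$, where the $\lambda_j$ are the eigenvalues of $\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. It is therefore at most $C\|\Sigma-\Sigma_0\|_{HS}^2$. The analogous bound holds for Gaussian vectors whose covariance matrices are bounded and bounded away from $0$.

The next three results can be found in Tsybakov (2009), Chapter 2.

- *Pinsker.* The squared total variation distance is at most half the Kullback divergence.
- *Fano.* If $M\geq2$ laws all have divergence at most $\mathcal K$ from a common law, any test between them has average probability of success at most $(\mathcal K+\log2)/\log M$.
- *Varshamov–Gilbert.* For $m\ge8$, the set $\{-1,1\}^m$ contains at least $2^{m/8}$ points with mutual Hamming distances at least $m/8$.
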